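# Eigenvalue Correlations in the Poisson–GOE Crossover Determine Finite-Valued Variance Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric $N\times N$ Gaussian matrices whose diagonal elements have a common variance. The off-diagonal variances are arbitrary, but bounded in units of the squared mean level spacing. We prove that if these variances take finitely many values, then the limiting level statistics at the band centre determine the entire variance profile, in the sense of dense graph limits. In particular, when the profile is a fixed positive multiple of the adjacency matrix of a graph, the statistics converge if and only if the graphs converge. The universality classes then form a copy of the space of graphons, and the graphon can be estimated consistently from the eigenvalues of a single matrix. For general bounded variances, the statistics determine their distribution, and hence the shape of any monotone band of width proportional to $N$. They agree with those of a Brownian (Rosenzweig–Porter) ensemble only if the variances are asymptotically equal.

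---

The local statistics of the eigenvalues of a large random matrix usually retain very little information about the matrix. Extended eigenvectors go with the Wigner–Dyson laws and localized eigenvectors with the Poisson law, and in neither case do the individual variances matter. This has been proved for matrices with comparable variances [1], and for one-dimensional band matrices on both sides of their transition [2,3]. Between the two regimes lies a crossover. The simplest model of it is the Rosenzweig–Porter ensemble [4], a random diagonal matrix with a weak uniform coupling, which is also Dyson's Brownian motion started from independent levels. Its two-point function is known in the unitary case [5]. A crossover family for Gaussian block band matrices has recently been constructed in [6].

Shukla [7] proposed that the crossover is almost as universal as its endpoints. On the basis of a Fokker–Planck equation in which the variances act as time, she argued that a Gaussian ensemble with any variance profile has the correlations of the Brownian ensemble at one effective value of the coupling. Her three examples were equal variances, variances depending on the distance from the diagonal, and variances divided into several groups. The proposal was later extended to Anderson Hamiltonians [8]. On the other hand, the formal virial coefficients of Yevtushenko and Kravtsov [9] involve many different averages of the profile. One therefore wants to know exactly which profiles have the same level statistics.

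Related inverse questions have been studied for the limiting density of states. In the mean-field scaling this density sees only the densities of trees in the profile [10]. Bisi, Cunden, Hartarsky and Wagner [11] have classified the many Young-diagram shapes that share a density of states. We know of no such classification for local statistics.

Here we give one for real matrices whose couplings are at most of the order of the mean level spacing. It covers all three of Shukla's examples in that regime, with the band taken to be monotone. In each of them, two profiles have the same limiting statistics only if they have the same limit as weighted graphs.

We begin with the model. Fix $M<\infty$. A *profile* of size $N$ is a symmetric array $S=(S_{ij})_{i\ne j}$ with entries in $[0,M]$. Let $W$ be real symmetric with zero diagonal, the $W_{ij}$ for $i<j$ being independent centred Gaussians of variance $S_{ij}$. We write $E_S$ for the average over $W$. The ensemble is

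$$
H=X+W,\qquad X=\mathrm{diag}(x_1,\dots,x_N), \tag{1}
$$

where the $x_i$ are centred Gaussians of variance $N^2/2\pi$, independent of each other and of $W$. The mean spacing of the $x_i$ near zero is then one. We study the eigenvalues of $H$ as a point process on $\mathbb R$, in the vague topology and without further rescaling.

Choose $n$ distinct indices at random, in random order, and let $\nu_n^N$ be the law of the profile of size $n$ that they induce. A sequence of profiles with $N\to\infty$ *converges* to $\nu=(\nu_n)_{n\ge1}$ if $\nu_n^N\to\nu_n$ weakly for every $n$. This is the usual convergence of dense graphs with decorated edges [12,13]. It ignores the labelling of the sites and any change in $o(N^2)$ entries.

Every sequence has a convergent subsequence, and the limits form a compact metrizable space $\mathcal P_M$. The laws $\nu_n$ are permutation invariant and consistent under restriction, and their restrictions to disjoint sets of indices are independent. The law $\nu_2$ is the distribution of the variances. We call $\nu$ *finite-valued* if $\nu_2$ has finite support. This puts no restriction on how the values are arranged.

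**Theorem.** *Let $\nu,\nu'\in\mathcal P_M$.*

*(a) If the profiles converge to $\nu$, the eigenvalues of (1) converge in law to a stationary point process $\xi_\nu$ of unit intensity. Its law depends continuously on $\nu$.*

*(b) If $\xi_\nu$ and $\xi_{\nu'}$ have the same law, then $\nu_2=\nu_2'$.*

*(c) If, in addition, $\nu$ is finite-valued, then $\nu=\nu'$.*

Part (c) is the main result. Its difficulty is that a correlation function of $n$ levels has only $n$ arguments, while a profile on $n$ sites has $n(n-1)/2$ entries. We first show that $\xi_\nu$ determines the spectrum of an isolated group of $n$ sites. We then show that the singularity at a collision of two levels reveals the variance joining the two sites, at the cost of symmetrizing their labels. A combinatorial argument finally recovers the profile from these symmetrized measurements.

*The expansion.* Our first step is a convergent version, for correlations of all orders, of the virial expansion of [9]. Let $\mathcal D$ be the set of functions $f(x)=\int\hat f(t)e^{itx}dt$ with $\hat f\in C_c^\infty(\mathbb R)$. It is closed under products and dense in Schwartz space. An *observable* is a linear combination of products

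$$
\Phi=\prod_{a=1}^k\mathrm{Tr}f_a(H),\qquad f_a\in\mathcal D .
$$

Fix one such product, with all $\hat f_a$ supported in $[-L,L]$. Duhamel's formula gives

$$
\mathrm{Tr}f(H)=\sum_{l\ge0}\ \sum_{i_0,\dots,i_l=i_0}W_{i_0i_1}\cdots W_{i_{l-1}i_l}
\sum_{\epsilon=\pm1}(i\epsilon)^l\int_{\epsilon t_0,\dots,\epsilon t_l>0}\hat f\Big(\sum_q t_q\Big)\,e^{i\sum_q t_qx_{i_q}}\,dt. \tag{2}
$$

The series is dominated by $N\|\hat f\|_1\exp(L\sum|W_{ij}|)$, so products of such series can be averaged term by term.

A term of $\Phi$ is indexed by $k$ closed walks. It contributes to the mean only if no step joins a site to itself and each pair $\{i,j\}$ is traversed an even number $2m_{ij}$ of times. Such a system of walks, up to relabelling of the sites, is a *diagram* $\gamma$. Let $v$ be its number of sites and $m=\sum m_{ij}$. Since there are at most $m$ edges and $k$ components, $v\le m+k$. Put

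$$
g_\gamma=\prod_{i<j}(2m_{ij}-1)!!,\qquad d_\gamma(\nu)=\int\prod_{i<j}S_{ij}^{m_{ij}}\,\nu_v(dS).
$$

The diagram has $2m+k$ visits to sites, each carrying a time $t_q$. The start and the end of a walk of positive length count as two visits. Read the walks in order, and use the total time $\tau_j$ spent at site $j$ as a variable in place of the time of the first visit to $j$. The other $p=2m+k-v$ times are called *free*.

Integrating over the free times and summing over the signs writes the $x$-dependent factor as $\int\psi_\gamma(\tau)e^{i\tau\cdot x}d\tau$. With $(N)_v=N(N-1)\cdots(N-v+1)$, we obtain

$$
E\Phi=\sum_\gamma\frac{(N)_v}{N^v}\,g_\gamma\, d_\gamma(\nu^N)\int_{\mathbb R^v}\psi_\gamma(\tau)\prod_{j=1}^vNe^{-N^2\tau_j^2/4\pi}\,d\tau. \tag{3}
$$

For each choice of the $\epsilon$'s, the free times have fixed signs and their absolute values sum to at most $kL$. Hence

$$
|\psi_\gamma|\le 2^k\prod_a\|\hat f_a\|_\infty\,\frac{(kL)^p}{p!}. \tag{4}
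$$

The restriction of $\psi_\gamma$ to each open orthant extends continuously to the closed orthant. Indeed, the only discontinuous factors in its integrand are the sign conditions on first visits. At a site visited once, this condition depends only on the orthant. At any other site, it is locally constant in $\tau$ for almost all free times, so dominated convergence applies.

The integral in (3) therefore has a limit $[\gamma]$, equal to $(2\pi)^v$ times the mean of the $2^v$ limits of $\psi_\gamma$ at the origin. Two or more times of the same strict sign cannot sum to zero, so

$$
[\gamma]=0\ \text{ if a walk of positive length starts at a site visited by no other walk.} \tag{5}
$$

To count diagrams, let $G$ be the matrix $W$ of size $n$ with all variances equal to one. For prescribed lengths $l_1,\dots,l_k$ of sum $2m$, the standard Gaussian bound on the norm gives

$$
\sum_\gamma (n)_v\,g_\gamma=E\prod_a\mathrm{Tr}\,G^{l_a}\le n^kE\|G\|^{2m}\le n^k[C(n+m)]^m .
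$$

Take $n=2(m+k)$, so that $(n)_v\ge(m+k)^v$. The diagrams with $v=m+k-r$ then have $\sum g_\gamma\le C_k^{m+1}(m+k)^r$. They also have $p=m+r$, and $(m+k)^r/(m+r)!\le e^{m+k}/m!$. There are at most $2^{2m+k}$ choices of lengths and $m+k$ choices of $v$. After enlarging $C_k$, this gives

$$
\sum_{\gamma:\ m(\gamma)=m}\frac{g_\gamma}{p!}\le\frac{C_k^{m+1}}{m!}. \tag{6}
$$

Since $d_\gamma\le M^m$, eqs. (4) and (6) allow us to pass to the limit in (3):

$$
E\Phi\to F_\nu(1;\Phi),\qquad F_\nu(\rho;\Phi):=\sum_\gamma\rho^v\,g_\gamma\,d_\gamma(\nu)\,[\gamma]. \tag{7}
$$

The series converges absolutely, uniformly for $\nu\in\mathcal P_M$ and bounded complex $\rho$. Thus $F_\nu$ is entire in $\rho$ and continuous in $\nu$. We extend it linearly to all observables. The variable $\rho$ plays the role of the density of the diagonal elements.

We now use the generalized Minami estimate [14]. Suppose a fixed real symmetric $N\times N$ matrix is perturbed by i.i.d. diagonal entries with density at most $\theta$. Then the number $n_I$ of eigenvalues in an interval $I$ satisfies $E(n_I)_k\le(\pi\theta N|I|)^k$ for all $k$. In our case $\theta N=1$, so the eigenvalue processes are tight and

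$$
\|\mathrm{Tr}f(H)\|_{L^k}\le C_k\sum_{l\in\mathbb Z}\sup_{[l,l+1]}|f|
$$

uniformly in $N$. Every subsequential limit inherits these bounds and has $E\Phi=F_\nu(1;\Phi)$. By density, these numbers determine its moment measures. The exponential bound on the factorial moments ensures that the moment measures determine the law.

This proves convergence, and the same argument proves continuity in $\nu$. Translating all the $f_a$ by $u$ multiplies $\psi_\gamma$ by $e^{-iu\sum\tau_j}$ and leaves $[\gamma]$ unchanged, which gives stationarity. By (5), $F_\nu(1;\mathrm{Tr}f)=2\pi\hat f(0)=\int f$, so the intensity is one. Part (a) is proved.

*Isolating $n$ levels.* We are given the statistics only at $\rho=1$, where the coupling need not be weak. The following sum rule leads from there to $\rho=0$.

**Lemma 1.** *If $\xi_\nu$ and $\xi_{\nu'}$ have the same law, then $F_\nu(\rho;\Phi)=F_{\nu'}(\rho;\Phi)$ for all $\rho\in\mathbb C$ and all observables $\Phi$.*

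*Proof.* Take an even $\chi\in\mathcal D$ with $\chi(0)=1$, and put $\chi_R(x)=\chi(x/R)$. We claim that, locally uniformly in $\rho$,

$$
\lim_{R\to\infty}\Big[F_\nu(\rho;\Phi\,\mathrm{Tr}\chi_R)-\rho\Big(\int\chi_R\Big)F_\nu(\rho;\Phi)\Big]=\rho\,\partial_\rho F_\nu(\rho;\Phi). \tag{8}
$$

Let $\Phi$ be a product and place the walk of $\chi_R$ last. Call a site *old* if an earlier walk visits it. There are three possibilities.

If the last walk has length zero and sits at a new site, it contributes exactly the subtracted term.

If it has length zero and sits at an old site $j$ of a diagram $\gamma$ of $\Phi$, it convolves $\psi_\gamma$ in the variable $\tau_j$ with $R\hat\chi(R\,\cdot)$. This is an even approximate identity, so the new bracket tends to $[\gamma]$. It is bounded by $(2\pi)^v\|\hat\chi\|_1\sup|\psi_\gamma|$. The $v$ choices of $j$ give the right side of (8).

If it has positive length, then by (5) we may assume that it starts at an old site. Its first and last times are then both free. The absolute values of its free times sum to at most $C/R$, so the volume estimate behind (4) gains a factor $R^{-2}$. Since $\|\hat\chi_R\|_\infty=O(R)$, eq. (6) shows that these diagrams contribute $O(1/R)$ in total. This proves (8).

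By hypothesis, all the differences $F_\nu(\cdot\,;\Phi)-F_{\nu'}(\cdot\,;\Phi)$ vanish at $\rho=1$. If they all vanish there to order at least $q\ge1$, then by (8) so do their derivatives. Hence they all vanish to order at least $q+1$. Being entire, they vanish identically. ∎

To use the lemma we need the local solution of the additive inverse eigenvalue problem, whose global theory is due to Friedland [15]. Let $\lambda\in\mathbb C^n$ have distinct coordinates, and let $W$ be a small symmetric $n\times n$ matrix with zero diagonal. The equations

$$
\mathrm{Tr}(X+W)^q=\sum_i\lambda_i^q,\qquad q=1,\dots,n,
$$

have a Vandermonde Jacobian in $x$ at $x=\lambda$, $W=0$. They therefore have a unique holomorphic solution $x(\lambda,W)$ near $\lambda$, and its Taylor coefficients in $W$ are rational in $\lambda$. Put

$$
J(\lambda,W)=\det\frac{\partial x(\lambda,W)}{\partial\lambda}.
$$

Let $J_m(\lambda;S)$ be the $E_S$-average of the homogeneous part of $J$ of degree $2m$ in $W$. It is polynomial in $S$ and rational in $\lambda$, and $J_0=1$. It is unchanged when the same permutation is applied to $\lambda$ and $S$.

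**Lemma 2.** *If $\xi_\nu$ and $\xi_{\nu'}$ have the same law, then for all $n\ge2$ and $m\ge0$,*

$$
\int J_m(\lambda;S)\,(\nu_n-\nu_n')(dS)=0\quad\text{identically in }\lambda. \tag{9}
$$

*Proof.* Let $\Phi=\sum f_1(\lambda_{i_1})\cdots f_n(\lambda_{i_n})$, summed over eigenvalues with distinct indices. By inclusion–exclusion this is an observable. It vanishes on matrices of size less than $n$.

For a set $A$ of sites, the terms of its expansion whose walks stay in $A$ sum to $\Phi(H_A)$, where $H_A$ is the principal submatrix. If $|A|=n$, Möbius inversion shows that the terms whose walks cover exactly $A$ also sum to $\Phi(H_A)$. The terms with $v=n$ in (3) thus sum to $\sum_{|A|=n}E\Phi(H_A)$. Letting $N\to\infty$, we find that the coefficient of $\rho^n$ in $F_\nu(\rho;\Phi)$ is

$$
\frac1{n!}\int\nu_n(dS)\,E_S\int_{\mathbb R^n}\Phi(X+W)\,dx. \tag{10}
$$

Domination here follows from $\sum x_i^2\le\mathrm{Tr}(X+W)^2$. The same inequality extends (10) continuously to all symmetric Schwartz functions of the $n$ eigenvalues. By Lemma 1, this functional is the same for $\nu$ and $\nu'$.

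Take a smooth $\phi$ with compact support in $\{\lambda_1<\dots<\lambda_n\}$. By scaling, the quantity

$$
I(\varepsilon)=\int\nu_n(dS)\,E_S\int\phi\big(\mathrm{spec}(X+\varepsilon W)\big)\,dx
$$

is the same for $\nu$ and $\nu'$ for every $\varepsilon>0$. The inner integral is uniformly bounded. When $\|\varepsilon W\|$ is below a constant depending on $\phi$, Weyl's inequality shows that the diagonals producing a spectrum $\lambda\in\mathrm{supp}\,\phi$ are exactly the $x(\sigma\lambda,\varepsilon W)$, with $\sigma$ a permutation. The inner integral is then $\sum_\sigma\int\phi(\lambda)J(\sigma\lambda,\varepsilon W)\,d\lambda$.

The complementary event has probability smaller than any power of $\varepsilon$. Taylor's formula and permutation invariance therefore give the asymptotic expansion

$$
I(\varepsilon)\sim n!\sum_m\varepsilon^{2m}\int\phi(\lambda)\int J_m(\lambda;S)\,\nu_n(dS)\,d\lambda .
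$$

Its coefficients agree for $\nu$ and $\nu'$. This proves (9) on an open set of real $\lambda$, and hence everywhere by rationality. ∎

For $n=2$ we have $J=(1-4W_{12}^2/(\lambda_1-\lambda_2)^2)^{-1/2}$. Thus $J_m$ is a nonzero multiple of $S_{12}^m(\lambda_1-\lambda_2)^{-2m}$, and $\nu_2$ and $\nu_2'$ have the same moments. Since they have compact support, this proves (b).

*Reading one variance.* From now on $\nu$ is finite-valued. By (b), both $\nu_n$ and $\nu_n'$ live on the finite set $\Omega_n$ of profiles with entries in $\mathcal V=\mathrm{supp}\,\nu_2$. Call a function $c:\Omega_n\to\mathbb R$ *null* if

$$
\sum_S c(S)J_m(\lambda;S)\equiv0\quad\text{for all }m\ge0 .
$$

We do not require $c$ to be permutation invariant. A null function has sum zero, because $J_0=1$. By Lemma 2, $\nu_n-\nu_n'$ is null.

Let $\sigma_{ij}$ exchange the sites $i$ and $j$. For $s\in\mathcal V$ define

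$$
(T_{ij}^sc)(S)=\mathbf 1_{\{S_{ij}=s\}}\,\big[c(S)+c(\sigma_{ij}S)\big]. \tag{11}
$$

**Lemma 3.** *If $c$ is null, so is $T_{ij}^sc$.*

*Proof.* By symmetry we may take $\{i,j\}=\{1,2\}$. Put

$$
K(\lambda,W)=J(\lambda,W)+J(\sigma_{12}\lambda,W),\qquad K_m(\lambda;S)=J_m(\lambda;S)+J_m(\lambda;\sigma_{12}S),
$$

so that $K_m$ is the average of the part of $K$ of degree $2m$. We know that $\sum_Sc(S)K_m=0$ for all $m$. We must show that this remains true when the sum is restricted to $S_{12}=s$.

Use the coordinates

$$
\delta=\lambda_1-\lambda_2,\qquad \kappa=\big(\tfrac12(\lambda_1+\lambda_2),\lambda_3,\dots,\lambda_n\big),
$$

and let $(y,\bar x)$ be the same linear coordinates for $x$. Write $w=W_{12}$. We work near a point where $y=0$, $W=0$, and the entries of $\bar x$ are distinct.

There the characteristic polynomial of $X+W$ factors holomorphically into one quadratic and $n-2$ linear factors. Hence $\kappa$ and $D=\delta^2$ are holomorphic in $(x,W)$. At $W=0$ they equal $\bar x$ and $y^2$, so we may use $(y,\kappa,W)$ as coordinates. At fixed $\kappa$, first-order degenerate perturbation theory gives

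$$
D=y^2+4w^2+O(|(y,W)|^3).
$$

The critical point of $D$ in $y$ is a holomorphic function $y_0(\kappa,W)=O(|W|^2)$. Completing the square about it gives

$$
D=\eta^2+D_0(\kappa,W),\qquad D_0=4w^2+\Delta,\qquad\Delta=O(|W|^3),
$$

where $\eta$ is holomorphic and equals $y$ at $W=0$. Let $h(\eta,\kappa,W)$ be the holomorphic Jacobian $\det\partial(y,\bar x)/\partial(\eta,\kappa)$.

For small $\delta\ne0$ and $|W|\ll|\delta|$, the solution $x(\lambda,W)$ has $\eta=\delta(1-D_0/\delta^2)^{1/2}$. Hence $J=h\,\delta/\eta$. Exchanging $\lambda_1$ and $\lambda_2$ reverses both $\delta$ and $\eta$. The even function $h(\eta)+h(-\eta)$ is holomorphic in $\eta^2=\delta^2-D_0$. For fixed $\kappa$ we conclude that

$$
K=B(\delta,W)\Big(1-\frac{D_0}{\delta^2}\Big)^{-1/2}
=\sum_{k\ge0}\frac{\Gamma(k+\frac12)}{\Gamma(\frac12)\,k!}\,\frac{B\,\Delta^k}{\delta^{2k}}\Big(1-\frac{4w^2}{\delta^2}\Big)^{-k-1/2}, \tag{12}
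$$

with $B$ holomorphic at the origin.

Give degree one to $\delta$ and to every entry of $W$. The $k$th term of (12) contains only degrees at least $k$. For each $q\ge0$, the part of total degree $q$ is therefore a *finite* linear combination of terms

$$
\delta^{\,q-\deg Q}\,Q(W)\,(1-4w^2/\delta^2)^{-k-1/2},
$$

where $Q$ is a monomial. Taking the part of degree $2m$ in $W$ and averaging gives the coefficient of $\delta^{q-2m}$ in the Laurent expansion of $K_m$. As $q$ varies, we obtain all its Laurent coefficients.

Only monomials $Q=w^{2l}Q'$ contribute, with $Q'$ of even degree $2f$ and free of $w$. We have $E_Sw^{2r}=(2S_{12})^r\,\Gamma(r+\frac12)/\Gamma(\frac12)$. For $S_{12}=s>0$, the contribution of such a term is thus a constant independent of $m$ times

$$
(8s)^m\,\frac{\Gamma(m-f-l+k+\frac12)\,\Gamma(m-f+\frac12)}{\Gamma(m-f-l+1)}. \tag{13}
$$

It is essential that (13) holds for *every* integer $m\ge0$. When $m<f+l$, the true contribution is zero. So is (13), because the denominator has a pole and the numerator, evaluated at half-integers, is finite.

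Dividing (13) by $(8s)^m\Gamma(m+\frac12)^2/m!$ leaves a rational function of $m$ with no poles at the integers. For $s>0$, the coefficient of $\delta^{q-2m}$ in $\sum_{S_{12}=s}c(S)K_m$ is therefore

$$
(8s)^m\,\frac{\Gamma(m+\frac12)^2}{m!}\;r_{s,q}(m)\qquad(m\ge0), \tag{14}
$$

with $r_{s,q}$ rational. For $s=0$ the coefficient vanishes once $m$ is large, $q$ being fixed.

Since $c$ is null, $\sum_{s>0}(8s)^mr_{s,q}(m)=0$ for all large $m$. The sum is finite, and the largest $s$ with $r_{s,q}\not\equiv0$ would dominate it. Hence every $r_{s,q}$ vanishes identically.

By (14), all Laurent coefficients of $\sum_{S_{12}=s}c(S)K_m$ vanish, for every $m$ and every $s>0$. This holds for every $\kappa$ with distinct entries, so these rational functions are zero. The case $s=0$ follows by subtraction. ∎

*Recovering the profile.* Lemma 3 can be applied repeatedly. We record the resulting identities in a signed coupling of the two laws, using the standard uniqueness argument for the Gelfand–Naimark–Segal construction.

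**Lemma 4.** *For each $n$ there is a signed measure $\mu$ on $\Omega_n\times\Omega_n$, with marginals $\nu_n$ and $\nu_n'$, such that*

$$
|\mu(A\times A')|\le\nu_n(A)^{1/2}\quad\text{for all }A,A'\subset\Omega_n, \tag{15}
$$

$$
\mu(\sigma_{ij}S,S')=\mu(S,\sigma_{ij}S')=-\mu(S,S')\quad\text{whenever }S_{ij}\ne S'_{ij}. \tag{16}
$$

*Proof.* Let $\mathcal A$ be the real unital algebra generated by the operators (11). Each generator is self-adjoint for every permutation-invariant measure on $\Omega_n$, including counting measure, $\nu_n$ and $\nu_n'$. In all three cases the adjoint $Z^*$ is obtained by reversing products.

For $Z\in\mathcal A$, Lemma 3 shows that $Z^*(\nu_n-\nu_n')$ is null and so has sum zero. Thus $\int Z1\,d\nu_n=\int Z1\,d\nu_n'$. Applying this to $Z^*Z$ shows that $Z1$ has the same norm in $L^2(\nu_n)$ and $L^2(\nu_n')$.

The map $Z1\mapsto Z1$ is therefore an isometry between the subspaces $\mathcal A1$ of these two spaces. Extend it by zero on the orthogonal complement, which is $\mathcal A$-invariant. We obtain a contraction $U:L^2(\nu_n)\to L^2(\nu'_n)$ that commutes with $\mathcal A$ and satisfies $U1=1$ and $U^*1=1$. Set

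$$
\mu(S,S')=\langle U\mathbf 1_S,\mathbf 1_{S'}\rangle_{L^2(\nu_n')}.
$$

The marginals and (15) follow at once. If $s=S'_{ij}\ne S_{ij}$, then $T^s_{ij}\mathbf 1_S=0$, while $T^s_{ij}\mathbf 1_{S'}=\mathbf 1_{S'}+\mathbf 1_{\sigma_{ij}S'}$. Moving $T_{ij}^s$ across the inner product gives $\mu(S,S')+\mu(S,\sigma_{ij}S')=0$. Taking $s=S_{ij}$ gives the other identity. ∎

The next lemma shows that a disagreement between the two profiles cancels as soon as two other sites distinguish its endpoints in the same way.

**Lemma 5.** *Fix $S\in\Omega_n$ and distinct sites $i,j,z,z'$ with*

$$
S_{iz}=S_{iz'}=a,\qquad S_{jz}=S_{jz'}=a',\qquad a\ne a'.
$$

*Then $b(S'):=\mu(S,S')+\mu(S,\sigma_{zz'}S')$ vanishes whenever $S'_{ij}\ne S_{ij}$.*

*Proof.* Call a pair $uu'$ of these four sites *mismatched* in $S'$ if $S'_{uu'}\ne S_{uu'}$. The restriction of $S$ to the four sites is invariant under $\sigma_{zz'}$. We can therefore apply (16) to both terms of $b$, and find that exchanging the sites of a mismatched pair reverses the sign of $b$. By definition, $\sigma_{zz'}$ preserves $b$.

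Call $S'$ *live* if $b(S')\ne0$. Exchanging a mismatched pair preserves this property. Put $s=S_{zz'}$. After interchanging the names $i$ and $j$ if necessary, we may assume $a\ne s$. Every live $S'$ has the following properties, where $u\in\{i,j\}$.

1. $S'_{zz'}=s$. Otherwise $\sigma_{zz'}$ would both preserve and reverse $b(S')$.

2. If $uz$ is mismatched, then $S'_{uz'}=s$, and likewise with $z$ and $z'$ interchanged. This is property 1 for the live profile $\sigma_{uz}S'$.

3. The pairs $uz$ and $uz'$ are not both mismatched. Otherwise, by 1 and 2, $S'$ equals $s$ on the whole triangle $u,z,z'$. Both pairs then stay mismatched under every permutation of the triangle. The identity $\sigma_{zz'}=\sigma_{uz}\sigma_{uz'}\sigma_{uz}$ would give $b(S')=-b(S')$.

4. $S'_{iz}=S'_{iz'}=a$. If one of these pairs were mismatched, property 2 and $s\ne a$ would make the other mismatched too, contrary to 3.

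Now suppose that $S'$ is live and $ij$ is mismatched. Then $\sigma_{ij}S'$ is live, and property 4 applied to it gives $S'_{jz}=S'_{jz'}=a\ne a'$. This contradicts property 3 for $S'$. ∎

We can now prove (c). Fix $r$ and take $n>r$. For $P\in\Omega_r$, let $A_P\subset\Omega_n$ be the set of profiles that restrict to $P$ on the first $r$ sites. Let $P\ne P'$, and choose $i,j\le r$ with $P_{ij}\ne P'_{ij}$. We claim that

$$
|\mu(A_P\times A_{P'})|\le\Big(\frac r{n-2}\Big)^{1/2}. \tag{17}
$$

If $\sigma_{ij}P=P$, then $A_P$ is invariant under $\sigma_{ij}$, and the left side is zero by (16).

Otherwise some site $u\le r$, different from $i$ and $j$, has $P_{iu}\ne P_{ju}$. Call $(S_{iz},S_{jz})$ the *type* of a site $z\notin\{i,j\}$. Suppose that $S\in A_P$ has two sites $z,z'>r$ of the same type as $u$. Then $A_{P'}$ is invariant under $\sigma_{zz'}$, and Lemma 5 gives $\mu(\{S\}\times A_{P'})=0$.

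For the remaining $S\in A_P$, the site $u$ has type $(P_{iu},P_{ju})$ and fewer than $r$ sites have that type. By permutation invariance, this event has $\nu_n$-probability at most $r/(n-2)$. Eq. (15) now gives (17).

Since $\mu$ has marginals $\nu_n$ and $\nu_n'$,

$$
\nu_r(P)-\nu_r'(P)=\sum_{P'\ne P}\big[\mu(A_P\times A_{P'})-\mu(A_{P'}\times A_P)\big].
$$

The left side does not depend on $n$, and by (17) the right side tends to zero. Hence $\nu_r=\nu_r'$ for every $r$. This completes the proof of the theorem. ∎

We now apply the theorem to the three families considered in [7], always for the real ensemble (1) with bounded variances.

*Case I. Equal variances.*

The profile $S_{ij}\equiv\Lambda$ gives the Poisson–GOE Brownian ensemble at coupling $\Lambda$. *The level statistics of a sequence of profiles converge to those of this ensemble if and only if*

$$
N^{-2}\sum_{i\ne j}|S_{ij}-\Lambda|\to0. \tag{18}
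$$

Indeed, (18) is equivalent to $\nu_2^N\to\delta_\Lambda$, and hence to convergence to the constant profile. Sufficiency follows from (a). Necessity follows by applying (a) and (b) to convergent subsequences. Thus, in this regime, an asymptotically non-constant profile matches no Brownian ensemble of finite coupling, however that coupling is chosen.

*Case II. Variances decreasing away from the diagonal.*

Let $S_{ij}=a(|i-j|/N)$, with $a:[0,1]\to[0,M]$ non-increasing. These profiles converge, and $\nu_n$ is the law of the array $a(|u_i-u_j|)$ for independent uniform points $u_i\in[0,1]$. If the set $\{a>s\}$ has length $\ell$, then $\nu_2((s,\infty))=2\ell-\ell^2$, which determines $\ell$. By (b), *the limiting level statistics determine the band shape $a$ almost everywhere.* Here $a$ may take a continuum of values.

*Case III. Finitely many groups of variances, arranged arbitrarily.*

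Fix a finite set $\mathcal V\subset[0,M]$, and let $\mathcal P_{\mathcal V}$ be the compact set of limits of $\mathcal V$-valued profiles.

**Corollary.** *The map $\nu\mapsto\mathrm{Law}(\xi_\nu)$ is a homeomorphism of $\mathcal P_{\mathcal V}$ onto its image. The level statistics of a sequence of $\mathcal V$-valued profiles converge if and only if the profiles converge. Moreover, there are measurable maps $\hat\nu_N:\mathbb R^N\to\mathcal P_{\mathcal V}$, depending only on $\mathcal V$, such that $\hat\nu_N(\mathrm{spec}\,H)\to\nu$ in probability whenever the $\mathcal V$-valued profiles converge to $\nu$.*

*Proof.* The first two statements follow from (a), (c) and compactness.

For the third, let $\Phi$ be a product of traces of real functions in $\mathcal D$, and let $\Phi^u$ be its translate by $u$. Consider the series (7) for $\Phi\,\Phi^u$. The diagrams in which the two groups of walks share no site factorize, and they sum to $F_\nu(1;\Phi)^2$.

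In any other diagram, at $\tau=0$, translation inserts a factor $e^{-iu\Theta}$, where $\Theta$ is the total time that the second group spends at shared sites. This is a nonempty sum of free times, so the bracket tends to zero as $|u|\to\infty$ by the Riemann–Lebesgue lemma. By (4) and (6), the covariance of $\Phi$ and $\Phi^u$ under $\xi_\nu$ tends to zero uniformly in $\nu$. The same is then true, as $\ell\to\infty$, of the variance of

$$
\bar\Phi^{\ell}=\ell^{-1}\sum_{u=1}^{\ell}\Phi^u .
$$

For fixed $\ell$, compactness and (7) give

$$
\limsup_{N\to\infty}\ \sup_S E\big|\bar\Phi^{\ell}(H)-E\Phi(H)\big|^2\le\sup_\nu\mathrm{Var}_{\xi_\nu}\bar\Phi^{\ell}.
$$

If $\ell=\ell_N$ grows slowly enough, it follows that $\bar\Phi^{\ell_N}(H)$ converges in probability to $F_\nu(1;\Phi)$ along every sequence of profiles converging to $\nu$.

Choose countably many such products $\Phi_i$ whose means determine the moment measures. By (c), the continuous map $\nu\mapsto(F_\nu(1;\Phi_i))_i$ embeds $\mathcal P_{\mathcal V}$ in $\mathbb R^{\mathbb N}$. Fix a metric for the product topology and a dense sequence in $\mathcal P_{\mathcal V}$. Let $\hat\nu_N$ be the first member of this sequence whose image is closest, to within $1/N$, to the vector of estimates. Continuity of the inverse map gives $\hat\nu_N\to\nu$ in probability. ∎

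For $\mathcal V=\{0,\Lambda\}$ with $\Lambda>0$, a profile is a graph, and $\mathcal P_{\mathcal V}$ is the space of graphons, up to relabelling, with the cut distance [12]. A sequence of graphs therefore converges in cut distance exactly when the level statistics of (1) on those graphs converge. This space contains topological cubes of every dimension, for example disjoint unions of cliques with varying distinct sizes. By invariance of domain, no finite list of continuous real functionals of the profile determines the level statistics.

To summarize, we have classified the Poisson–GOE crossover statistics of the ensemble (1) for monotone bands and for all finite-valued profiles. In both families, different limiting profiles give different statistics, and in the second the profile can be recovered asymptotically from one spectrum.

Several questions remain open. We have not proved (c) for every profile with a continuum of variances, because Lemma 3 separates finitely many exponentials. The conclusion does hold generically. Finite-valued limits are dense in $\mathcal P_M$, as one sees by rounding the variances. By (a) and compactness, the set of $\nu$ whose class $\{\nu':\xi_{\nu'}\overset{d}{=}\xi_\nu\}$ has diameter at least $1/q$ is closed for each $q$. Hence the profiles determined by their statistics form a dense $G_\delta$ subset of $\mathcal P_M$.

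We also do not know whether (c) holds for complex Hermitian matrices. There the factor $\Gamma(m-f+\frac12)$ in (13) becomes $\Gamma(m-f+1)$, whose poles prevent the passage from large $m$ to all $m$. Finally, our results concern the band centre and couplings bounded on the scale of the level spacing. Critical power-law matrices and bands of width $\sqrt N$ at their transition lie outside this regime.
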